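# 部分非精确邻近点算法中大邻近参数的代价

Claude

*Autonomous unpublished manuscript*

**摘　要**：本文研究部分非精确邻近点算法的邻近参数可以取多大。在非精确块的映射 Lipschitz 连续时，得到了算法对所有可解问题收敛的充要条件，以及常数参数下紧的复杂度。对于非精确块无约束且维数不小于 2 的凸优化问题，若松弛因子独立地取自在 (0,2) 内具有紧支集的光滑密度，则对几乎所有初始点，算法以概率 1 关于常数邻近参数一致收敛。

**关键词**：凸优化；结构型变分不等式；投影分裂；预测-校正；一致收敛

# The cost of a large proximal parameter in the partial inexact proximal point method

**Abstract:** The partial inexact proximal point method of Chen, Li and Zhang solves one subproblem exactly, replaces the other by a projected gradient step of length $1/s_k$, and then makes a correction. Its acceptance test bounds $s_k$ only from below. We ask what a large $s_k$ costs when the mapping in the inexact block is Lipschitz continuous.

The method converges on all convex programs with a KKT point if and only if $\sum 1/s_k=\infty$. It converges on all solvable monotone variational inequalities if and only if $\sum 1/s_k^2=\infty$. For constant parameters, the worst-case number of iterations needed for a KKT residual $\varepsilon$ has exact order $s/\varepsilon^2$ and $s^2/\varepsilon^2$, respectively.

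The typical cost, however, can stay bounded as $s\to\infty$. Consider a convex program whose inexact block is unconstrained and has dimension at least two, and draw the relaxation factors independently from a smooth density with compact support in $(0,2)$. From almost every starting point, the method then almost surely converges *uniformly in the constant $s$*. This includes $s=\infty$, where the gradient step is omitted. The same holds for all but countably many fixed relaxation factors when the resolvent of the exact block is smooth. Uniformity can fail in dimension one, with a constraint on the inexact block, and for variational inequalities.

**Keywords:** Convex programming; Structured variational inequality; Projective splitting; Prediction-correction method; Uniform convergence

(2010 MSC 65K10, 90C25, 90C33)

## 1 Introduction

The subject of this paper is the separable convex program

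$$\min\ \theta_1(x)+\theta_2(y),\quad \text{s.t. } Ax-y=0,\ x\in X,\ y\in Y. \tag{1}$$

Here $X\subset\mathbf R^n$ and $Y\subset\mathbf R^m$ are nonempty closed convex sets, $A\in\mathbf R^{m\times n}$, $\theta_1$ is closed proper convex, and $\theta_2$ is convex and differentiable. Put $f=\partial(\theta_1+\iota_X)$ and $g=\nabla\theta_2$, where $\iota_X$ is the indicator function of $X$. With $N_Y$ the normal cone, the KKT system of (1) is

$$A^T\lambda\in f(x),\qquad -\lambda\in g(y)+N_Y(y),\qquad Ax=y. \tag{2}$$

When $f$ and $g$ are only assumed monotone, we call (2) a structured variational inequality.

The alternating direction method [2] treats (2) by solving two subproblems exactly. He, Liao *et al.* [3] replaced both by projections and added a correction step. Cai *et al.* [4] updated the variables in the order $x,\lambda,y$. Chen, Li and Zhang [1] combined these ideas. They solve the $x$-subproblem exactly, take one projected gradient step of length $1/s_k$ in $y$, and correct $(y,\lambda)$ with an optimal step length in the Euclidean norm.

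The acceptance test in Ref. [1] is passed by every sufficiently large $s_k$. Moreover, the norm in which the iterates approach the solution set does not depend on $s_k$. This raises a question: **how much is lost by taking $s_k$ much too large, or even infinite?** Without the correction, $y$ moves by $O(1/s_k)$ per iteration, so one expects the method to come to a halt.

The closest earlier results concern projective splitting [5], of which the method is a sequential variant with a forward step. Johnstone and Eckstein prove convergence [6] and rates [7] for forward step lengths bounded away from zero. In Ref. [8] the step lengths may tend to zero, but only through backtracking from trial values bounded away from zero.

Pentón Machado [9, Theorem 4.1] gives a best-iterate residual bound for general parameter sequences and exact resolvents. For the parameters considered here, its denominator has order $\sum s_k^{-2}$. Refs. [7, 9] also give ergodic bounds, which concern averages of the iterates. All these guarantees degenerate as $s_k\to\infty$.

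We give two answers, under the assumptions of Section 2.

* **Worst case (Theorem 4.3).** For convex programs, $\sum s_k^{-2}$ can be replaced by $\sum s_k^{-1}$. For variational inequalities it cannot. Divergence of the respective series is necessary and sufficient for convergence on the whole class. This resembles the dichotomy of Brézis and Lions [10] for the proximal point algorithm, although the KKT operator of (1) is not a subdifferential.
* **Typical case (Theorem 4.5, the main result).** For convex programs with $Y=\mathbf R^m$, $m\ge2$, and smoothly randomized relaxation, convergence from almost every starting point is almost surely uniform in the constant parameter $s$, up to and including $s=\infty$. If the resolvent of the exact block is smooth, a generic fixed relaxation factor suffices.

Several ideas are borrowed. At $s=\infty$ the search direction is the primal-dual gradient field of the proximal augmented Lagrangian [11]. The use of a Moreau envelope as a Lyapunov function follows Ref. [12]. Aizenman [13] used a flux argument to show that measure-preserving flows avoid thin sets. Random relaxation of an optimal step appears in Ref. [14]. The main new step is a flux estimate for a discrete iteration whose step length is nonsmooth and vanishes on the set to be avoided.

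Section 2 contains the assumptions and two auxiliary lemmas. Section 3 states the method and its limit. Section 4 proves the convergence results, Section 5 gives the examples that show sharpness, and Section 6 concludes.

## 2 Preliminaries

All norms are Euclidean, $P_Y$ is the projection onto $Y$, and $v=(y,\lambda)$. We fix $\beta>0$ and $L>0$ and assume the following.

**Assumption 1** The operator $f$ is monotone, and for every $v$ the subproblem $A^T[\lambda-\beta(Ax-y)]\in f(x)$ has a solution $\tilde x$.

**Assumption 2** The mapping $g$ is monotone and $L$-Lipschitz on $\mathbf R^m$. (The whole space is needed because the correction may leave $Y$.)

**Assumption 3** The set $V^*=\{(y,\lambda)\mid (x,y,\lambda)\text{ solves (2) for some }x\}$ is nonempty.

The operators
$$F(u)=\{\lambda\mid A^T\lambda\in f(x)\text{ for some }x\text{ with }Ax=u\},\qquad G=g+N_Y$$
are monotone. So is
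$$T(y,\lambda)=(G(y)+\lambda)\times(F^{-1}(\lambda)-y),$$
and $V^*=T^{-1}(0)$. By Assumption 1, the resolvent $J=(I+F/\beta)^{-1}$ is defined everywhere and $A\tilde x=J(y+\lambda/\beta)$. Both $J$ and $I-J$ are monotone and nonexpansive. Put
$$r(v)=J(y+\lambda/\beta)-y,\qquad \Lambda(v)=\lambda-\beta r(v)=\beta(I-J)(y+\lambda/\beta).$$
Then $r(\cdot,\lambda)$ is nonexpansive, and $\Lambda(\cdot,\lambda)$ is monotone and $\beta$-Lipschitz. We measure accuracy by the squared KKT residual
$$E(v)=\|r(v)\|^2+\|y-P_Y(y-g(y)-\lambda)\|^2 .$$
The function $\sqrt E$ is Lipschitz and vanishes exactly on $V^*$.

**Lemma 2.1** Let $q\in C_c^\infty((0,2))$ be a probability density. There is a real Schwartz function $K$ on $\mathbf R$ such that
$$\int K=1,\qquad K=K*q+(\sigma q)' ,$$
where $\sigma q$ denotes the function $\sigma\mapsto\sigma q(\sigma)$.

**Proof** With $\hat q(t)=\int q(\sigma)e^{-it\sigma}d\sigma$, define
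$$\hat K(t)=\frac{it\,\widehat{\sigma q}(t)}{1-\hat q(t)} .$$
We have $|\hat q(t)|<1$ for $t\ne0$. Near zero, $1-\hat q(t)=it\,\widehat{\sigma q}(0)+O(t^2)$ with $\widehat{\sigma q}(0)>0$. Hence $\hat K$ is smooth and $\hat K(0)=1$. Since $\hat q$ and $\widehat{\sigma q}$ are Schwartz functions, so is $\hat K$. Finally, $\hat K(-t)=\overline{\hat K(t)}$, so $K$ is real. ∎

The next fact is a familiar device in arguments about generic starting points.

**Lemma 2.2** Let $\Omega\subset\mathbf R^l$ be open and $H:\Omega\to\mathbf R^l$ locally Lipschitz. For all but countably many $\gamma$, the preimage of every Lebesgue null set under $I-\gamma H$ is null.

**Proof** The map $H$ is differentiable almost everywhere. At a point of differentiability, $\det(I-\gamma H'(v))$ is a nonzero polynomial in $\gamma$ of degree at most $l$. So each point belongs to at most $l$ of the sets $\{v\mid\det(I-\gamma H'(v))=0\}$. Their Gaussian measures therefore sum to at most $l$, and only countably many are positive. For the remaining $\gamma$, the claim follows from the area formula. ∎

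## 3 Method for solving (2)

Fix $\theta\in(0,1)$ and $0<\gamma_-\le\gamma_+<2$, and let $\underline s=\max\{1,(\beta+L)/\theta\}$. The following is the method of Ref. [1], with its matrices multiplied out and its stopping test omitted. We allow the relaxation factor to vary; in Ref. [1] it is a constant in $[1,2)$.

**Algorithm 3.1**

Step 0. Choose $v^0\in\mathbf R^{2m}$, numbers $s_k\ge\underline s$ and $\gamma_k\in[\gamma_-,\gamma_+]$.

Step 1. Solve the $x$-subproblem at $v^k$ and put $r^k=A\tilde x^k-y^k=r(v^k)$.

Step 2. Put $\tilde\lambda^k=\lambda^k-\beta r^k$.

Step 3. Put
$$\tilde y^k=P_Y\Big\{y^k-\frac1{s_k}\big[g(y^k)+\tilde\lambda^k-\beta r^k\big]\Big\},\qquad \Delta^k=y^k-\tilde y^k .$$

Step 4. With $\tilde v^k=(\tilde y^k,\tilde\lambda^k)$, put
$$d^k=(d_y^k,d_\lambda^k)=\big(s_k\Delta^k+\beta r^k-g(y^k)+g(\tilde y^k),\ r^k+\Delta^k\big),\qquad \varphi_k=\langle v^k-\tilde v^k,d^k\rangle .$$

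Step 5. Put $v^{k+1}=v^k-\alpha_kd^k$, where $\alpha_k=\gamma_k\varphi_k/\|d^k\|^2$. If $d^k=0$, take $\alpha_k=1$.

Since $s_k\ge\underline s$, the acceptance test of Ref. [1] always holds:
$$\|\xi^k\|\le\theta s_k\|\Delta^k\|,\qquad \xi^k=g(y^k)-g(\tilde y^k)+\beta\Delta^k. \tag{3}$$
Step 3 gives $d^k_y-\tilde\lambda^k\in G(\tilde y^k)$. Steps 1 and 2 give $d_\lambda^k+\tilde y^k=A\tilde x^k\in F^{-1}(\tilde\lambda^k)$. Thus
$$d^k\in T(\tilde v^k). \tag{4}$$

When $Y=\mathbf R^m$, we have $d^k_y=g(\tilde y^k)+\tilde\lambda^k$. This formula lets us admit $s_k=\infty$, with $\tilde y^k=y^k$, and (4) remains true. Outside $V^*$ the iteration then reads
$$v^{k+1}=v^k-\gamma_k\,a(v^k)D(v^k),\qquad D(v)=\big(g(y)+\Lambda(v),\,r(v)\big),\qquad a(v)=\frac{\beta\|r(v)\|^2}{\|D(v)\|^2}. \tag{5}$$

We call (5) the *limit method*. It uses one value of $g$ per iteration and does not involve $L$. The field $D$ is Lipschitz and vanishes exactly on $V^*$. However, every point of
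$$Z=\{v\mid r(v)=0\}$$
is a fixed point of the limit method, whether or not it is a solution.

## 4 Convergence

Let $v^*$ be a point of $V^*$ nearest to $v^0$, and let $R=\|v^0-v^*\|$. Except in Lemma 4.4, $c$ and $C$ denote positive constants that depend only on $\beta,L,\theta,\gamma_\pm$. We drop the index $k$ when discussing a single iteration.

**Lemma 4.1** Every iteration satisfies
$$\|\Delta\|^2+\|r\|^2+\|d_\lambda\|^2+|\langle\Delta,d_y\rangle|\le C\varphi. \tag{6}$$
If $s<\infty$, then also
$$\|d\|^2\le Cs\varphi,\qquad \alpha\ge c/s,\qquad s\|\Delta\|\le C\|d\|. \tag{7}$$
The distance from $v^k$ to each point of $V^*$ is nonincreasing, and
$$\sum_k\alpha_k\varphi_k+\sum_k\|v^{k+1}-v^k\|^2\le CR^2. \tag{8}$$

**Proof** For $s=\infty$ we have $\Delta=0$, $d_\lambda=r$ and $\varphi=\beta\|r\|^2$, so (6) holds. For $s<\infty$ we have $d_y=s\Delta-\xi+\beta d_\lambda$. By (3),
$$\varphi=s\|\Delta\|^2-\langle\Delta,\xi\rangle+\beta\|d_\lambda\|^2\ge(1-\theta)s\|\Delta\|^2+\beta\|d_\lambda\|^2,$$
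$$(1-\theta)s\|\Delta\|\le\|d_y-\beta d_\lambda\|\le2s\|\Delta\| .$$
Together with $r=d_\lambda-\Delta$ and $s\ge1$, these give (6) and (7).

The rest is the contraction argument of Ref. [1]. For $v'\in V^*$, (4) and the monotonicity of $T$ give $\langle v-v',d\rangle\ge\varphi$. Since $\alpha^2\|d\|^2=\gamma\alpha\varphi$,
$$\|v^{k+1}-v'\|^2\le\|v^k-v'\|^2-(2-\gamma_k)\alpha_k\varphi_k .$$
Summing with $v'=v^*$ proves (8). ∎

**Lemma 4.2** For the convex program (1),
$$\sum_k\alpha_kE(v^k)\le CR^2 .$$
This includes the case $Y=\mathbf R^m$, $s_k=\infty$.

**Proof** Define
$$\ell(y,\lambda)=\min_{x\in X}\Big\{\theta_1(x)-\langle\lambda,Ax-y\rangle+\frac\beta2\|Ax-y\|^2\Big\},$$
$$\Psi(y,\lambda)=\min_{z\in Y}\Big\{\theta_2(z)+\ell(z,\lambda)+\frac12\|z-y\|^2\Big\}.$$
The function $\ell$ is convex in $y$ with gradient $\Lambda$, and concave in $\lambda$ with gradient $-r$.

Let $\theta^*$ be the optimal value of (1). By (2), $\theta_1(x)+\theta_2(z)\ge\theta^*+\langle\lambda^*,Ax-z\rangle$ on $X\times Y$. This gives the lower bound below, and testing with $(x^*,y^*)$ gives the upper bound:
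$$-\frac1{2\beta}\|\lambda-\lambda^*\|^2\le\Psi(v)-\theta^*\le\frac12\|y-y^*\|^2. \tag{9}$$

Let $z$ be the minimizer defining $\Psi(v^k)$, and put $p=y-z$. Then
$$p\in G(z)+\Lambda(z,\lambda),\qquad d_y+e\in G(\tilde y)+\Lambda(\tilde y,\lambda),$$
where $e=\Lambda(\tilde y,\lambda)-\Lambda(y,\lambda)$ satisfies $\|e\|\le\beta\|\Delta\|$. Since $\tilde y-z=p-\Delta$, monotonicity gives $\langle d_y+e-p,\,p-\Delta\rangle\ge0$. Hence, by (6),
$$\langle p,d_y\rangle\ge\|p\|^2-\langle p,\Delta+e\rangle+\langle d_y+e,\Delta\rangle\ge\tfrac34\|p\|^2-C\varphi .$$
Also $\|r(z,\lambda)\|\le\|r\|+\|p\|$, so
$$\langle r(z,\lambda),d_\lambda\rangle\le\tfrac14\|p\|^2+C\varphi .$$

Now test the minimum defining $\Psi(v^{k+1})$ with the same $z$, and use concavity in $\lambda$:
$$\Psi(v^{k+1})-\Psi(v^k)\le\alpha\langle r(z,\lambda),d_\lambda\rangle-\alpha\langle p,d_y\rangle+\frac{\alpha^2}2\|d_y\|^2\le-\frac\alpha2\|p\|^2+C\alpha\varphi .$$
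By (8) and (9), $\sum\alpha_k\|p^k\|^2\le CR^2$.

Finally, $z=P_Y(y-g(z)-\Lambda(z,\lambda))$, so
$$\|y-P_Y(y-g(y)-\lambda)\|\le(1+L)\|p\|+\beta\|r(z,\lambda)\| .$$
Thus $E(v^k)\le C(\|p^k\|^2+\varphi_k)$, and the lemma follows from (8). ∎

**Theorem 4.3** Suppose Assumptions 1–3 hold and $\underline s\le s_k<\infty$. Put $\nu=1$ for the class of convex programs (1), and $\nu=2$ for the class of variational inequalities (2).

(i) For every $N$,
$$\min_{0\le k\le N}E(v^k)\le\frac{CR^2}{1+\sum_{k<N}s_k^{-\nu}}. \tag{10}$$

(ii) Given the sequences $(s_k)$ and $(\gamma_k)$, Algorithm 3.1 converges to a point of $V^*$ for every problem of the class and every $v^0$ if and only if $\sum s_k^{-\nu}=\infty$.

(iii) For each $N$, some problem of the class attains (10) up to a constant factor. For $\nu=2$ this holds for all parameter sequences. For $\nu=1$ it holds when $s_k$ and $\gamma_k$ are constant.

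**Proof** We claim that $\sum s_k^{-\nu}E(v^k)\le CR^2$. For $\nu=1$ this follows from Lemma 4.2 and (7).

For $\nu=2$, (4) gives $\tilde y=P_Y(\tilde y+d_y-g(\tilde y)-\tilde\lambda)$. Hence
$$\|y-P_Y(y-g(y)-\lambda)\|\le(2+L)\|\Delta\|+\beta\|r\|+\|d_y\| .$$
By (6) and (7), $E\le Cs\varphi\le Cs^2\alpha\varphi$, and (8) proves the claim.

Since $E(v^0)\le CR^2$, (i) follows. If the series diverges, then $\liminf E(v^k)=0$. The bounded sequence $(v^k)$ then has a cluster point in $V^*$, and by Lemma 4.1 it converges to that point. Necessity in (ii), and part (iii), are proved in Examples 5.1–5.3. ∎

We turn to typical behaviour, under either of two rules for the relaxation factors.

**(R)** The $\gamma_k$ are independent, with a common density $q\in C_c^\infty((0,2))$.

**(F)** The factor $\gamma_k=\gamma\in(0,2)$ is fixed, and $J$ has a locally Lipschitz derivative.

Rule (R) puts no further condition on $\theta_1$, $X$ or $A$, and the support of $q$ may be arbitrarily short. The smoothness in (F) holds, for example, if $X=\mathbf R^n$ and $\theta_1\in C^3$ has a positive definite Hessian.

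The set $Z$ of fixed points of (5) has codimension $m$, so a typical curve should miss it when $m\ge2$. The difficulty is that the Jacobian determinant of one step may differ from $1$ by order $\sqrt a$, while the step has length of order $a$. These errors need not be summable along an orbit. The next lemma shows that they cancel, on average under (R).

**Lemma 4.4** Let $Y=\mathbf R^m$ with $m\ge2$, and assume (R) or (F). Every $\bar v\in Z\setminus V^*$ is the centre of an open ball $B$, disjoint from $V^*$, with the following property. For almost every $v^0\in B$, the probability that the limit method stays in $B\setminus Z$ forever is zero.

**Proof** Here constants may depend on the problem, on $\bar v$ and on the relaxation rule, but not on the small radius of $B$.

Replace $\|D(v)\|$ in the definition of $a$ by $\max\{\|D(v)\|,\|D(\bar v)\|/2\}$. This does not change $a$ near $\bar v$. It makes $\sqrt a$ a Lipschitz function of $D$, and hence a globally Lipschitz function of $v$. Note that $a(\bar v)=0$.

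Put $b=D(\bar v)/\|D(\bar v)\|^2$. For small $B$, every step $w\mapsto v=w-\gamma a(w)D(w)$ from a point $w\in B$ satisfies
$$\big|\sqrt{a(v)}-\sqrt{a(w)}\big|\le Ca(w),\qquad \tfrac12a(w)\le a(v)\le2a(w),\qquad \langle b,w-v\rangle\ge\tfrac12\gamma_-a(w). \tag{11}$$

Let $B'=B\setminus Z$. For a function $u\ge0$ on $B'$, push the measure $u\,dw$ forward by one step, average over $\gamma$, and restrict to $B'$. The changes of variables below show that the result has a density, which we call $Qu$. We first construct $u$ such that, almost everywhere on $B'$,
$$\frac1{2a}\le u\le\frac2a,\qquad Qu\le(1+Ca)u. \tag{12}$$

*Step 1: proof of (12) under (F).* Take $u=1/a$. The Lipschitz constant of $aD$ on $B$ tends to zero with the radius, so $S=I-\gamma aD$ is bi-Lipschitz on $B$. Write $a=\kappa\|r\|^2$, where $\kappa=\beta/\|D\|^2$ is positive and Lipschitz near $\bar v$. Almost everywhere, $\nabla a=\kappa\nabla\|r\|^2+O(a)$, and therefore
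$$\det S'(w)=1-\gamma\kappa\langle\nabla\|r\|^2,D\rangle+O(a).$$
Since $\nabla\|r\|^2$ is Lipschitz near $\bar v$, Taylor's formula gives the same expression for $a(Sw)/a(w)$. Hence
$$Qu(Sw)=\frac1{a(w)\det S'(w)}=\frac{1+O(a)}{a(Sw)},$$
which is (12).

*Step 2: proof of (12) under (R).* Now $r$ is only Lipschitz, and $1/a$ needs a correction. For $v\notin Z$ near $\bar v$ and $\sigma\in\mathbf R$, define
$$\eta_v(\sigma)=\frac{a\big(v+\sigma a(v)D(v)\big)}{a(v)}-1,\qquad \chi(v)=\int\eta_v(\tau)K(\tau)\,d\tau,\qquad u=\frac{1-\chi}a,$$
with $K$ from Lemma 2.1. In the rest of this step, $a$ without an argument means $a(v)$. Since $\sqrt{a(\cdot)}$ is Lipschitz,
$$\sqrt{1+\eta_v(\sigma)}=1+O(|\sigma|\sqrt a),\qquad |\eta_v(\sigma)|\le C(1+|\sigma|)^2\sqrt a. \tag{13}$$
Thus $\chi=O(\sqrt a)$, which gives the bounds on $u$ in (12).

From a point $w$, the step length $\alpha$ has density $q(\alpha/a(w))/a(w)$. For fixed small $\alpha$, the map $w\mapsto w-\alpha D(w)$ is a bi-Lipschitz bijection of $\mathbf R^{2m}$. Its inverse has Jacobian at most $1+C\alpha$. By (11), only $\alpha\le4a$ contributes to $Qu(v)$. Change variables for fixed $\alpha$ and then put $\alpha=\sigma a$. This gives
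$$Qu(v)\le(1+Ca)\int_0^4u(w)\,\frac a{a(w)}\,q\Big(\frac{\sigma a}{a(w)}\Big)\,d\sigma, \tag{14}$$
where $w=w(\sigma)$ solves $w=v+\sigma aD(w)$.

The following estimates are uniform in $\sigma\in[0,4]$. We have $w=v+\sigma aD(v)+O(a^2)$, so
$$\frac{a(w)}a=1+\eta_v(\sigma)+O(a^{3/2}). \tag{15}$$
It follows that $a(w)D(w)=aD(v)+O(a^{3/2})$. Hence, for all $\tau\in\mathbf R$,
$$w+\tau a(w)D(w)=v+(\sigma+\tau)aD(v)+O\big((1+|\tau|)a^{3/2}\big).$$
The values of $\sqrt{a(\cdot)/a}$ at $w+\tau a(w)D(w)$ and at $v+(\sigma+\tau)aD(v)$ are $O(1+|\tau|)$, and they differ by $O((1+|\tau|)a)$. Square them, divide by (15), and use (13) to obtain
$$\eta_w(\tau)=\eta_v(\sigma+\tau)-\eta_v(\sigma)+O\big((1+|\tau|)^2a\big).$$

Integrate this against $K$. Since $\int K=1$,
$$\chi(w)=\int\eta_v(\sigma+\tau)K(\tau)\,d\tau-\eta_v(\sigma)+O(a).$$
Together with (15), this yields
$$a\,u(w)=1-\int\eta_v(\sigma+\tau)K(\tau)\,d\tau+O(a).$$
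Since $q$ is smooth, (15) also gives
$$\frac a{a(w)}\,q\Big(\frac{\sigma a}{a(w)}\Big)=q(\sigma)-\eta_v(\sigma)(\sigma q)'(\sigma)+O(a).$$

Multiply the last two formulas and integrate over $\sigma$. The product of the two terms containing $\eta_v$ is $O(a)$. So $a$ times the integral in (14) equals
$$1-\int\eta_v\cdot\big(K*q+(\sigma q)'\big)+O(a)=1-\chi(v)+O(a),$$
by Lemma 2.1. This proves (12).

*Step 3: an occupation bound.* Put $U(v)=u(v)e^{-M\langle b,v-\bar v\rangle}$. By (11) and (12), for a sufficiently large constant $M$,
$$QU\le e^{-M\gamma_-a/4}(1+Ca)U\le e^{-a}U .$$
Since $aU$ is bounded below, $U-QU\ge c>0$ on $B'$. Iterating this inequality gives
$$\sum_{k\ge0}Q^k1\le U/c\le C/a .$$

Let $B_t=\{v\in B'\mid\sqrt{a(v)}\le t\}$. In the coordinates $(z,y)$ with $z=y+\lambda/\beta$, we have $r=J(z)-y$. So for each $z$, the section of $B_t$ lies in a ball of radius $Ct$ in $\mathbf R^m$. Hence $B_t$ has measure at most $Ct^m$.

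Let $\zeta$ be the first index with $v^\zeta\notin B'$. Then
$$\int_{B'}\mathbb E\Big[\sum_{k<\zeta}a(v^k)1_{B_t}(v^k)\Big]dv^0=\int_{B_t}a\sum_{k\ge0}Q^k1\;dv\le Ct^m. \tag{16}$$

*Step 4: conclusion.* Consider an orbit with $\zeta=\infty$. The last inequality of (11) gives $\sum a(v^k)<\infty$, so $a(v^k)\to0$. For $0<t<\sqrt{a(v^0)}$, let $j$ be the last index with $v^j\notin B_t$. By (11),
$$\frac t2\le\sqrt{a(v^{j+1})}\le\sum_{k>j}\Big|\sqrt{a(v^{k+1})}-\sqrt{a(v^k)}\Big|\le C\sum_ka(v^k)1_{B_t}(v^k).$$
Divide (16) by $t$ and apply Fatou's lemma as $t\to0$:
$$\int_{B'}\mathbb P(\zeta=\infty)\,dv^0\le C\liminf_{t\to0}t^{m-1}=0 .\qquad∎$$

**Theorem 4.5** Consider the convex program (1) under Assumptions 1–3, with $Y=\mathbf R^m$ and $m\ge2$. Assume either (R), or (F) with $\gamma$ outside a countable set that depends on the problem and on $\beta$. Let $v^k(s)$ be the iterates of Algorithm 3.1 with $s_k\equiv s$, using the same $v^0$ and $(\gamma_k)$ for all $s$.

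Then for almost every $v^0$, almost surely, $v^k(s)$ converges to a point $v^\infty(s)\in V^*$ for every $s\in[\underline s,\infty]$, and
$$\lim_{k\to\infty}\ \sup_{\underline s\le s\le\infty}\|v^k(s)-v^\infty(s)\|=0 .$$
In particular, the number of iterations needed for any given accuracy is a bounded function of $s$.

**Proof** First let $s=\infty$. If $\sum\alpha_k=\infty$, Lemma 4.2 gives a cluster point in $V^*$, and the whole sequence converges to it. If $\sum\alpha_k<\infty$, the sequence converges because $D$ is bounded along it. When the limit is not in $V^*$, the function $a$ is continuous there and $a(v^k)=\alpha_k/\gamma_k\to0$. So the limit method can fail only by converging to a point of $Z\setminus V^*$.

Let $v^0$ be a standard Gaussian vector independent of $(\gamma_k)$. Apply Lemma 2.2 to $H=aD$ on $\Omega=\mathbf R^{2m}\setminus V^*$. Its exceptional set is the countable set excluded under (F). Under (R), all $\gamma_k$ avoid that set almost surely. Points of $V^*$ are fixed, so by induction the law of each $v^k$, restricted to $\Omega$, is absolutely continuous. Since $Z$ is null, almost surely no iterate lies in $Z\setminus V^*$.

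Cover $Z\setminus V^*$ by countably many balls from Lemma 4.4. Up to an event of probability zero, a failing orbit stays in $B\setminus Z$ from some index $k$ on, for one of these balls $B$. For each pair $(k,B)$ this has probability zero, by the Markov property, absolute continuity and Lemma 4.4. By Fubini's theorem, for almost every $v^0$ the limit method almost surely converges to a point of $V^*$.

Fix such $v^0$ and $(\gamma_k)$, and put $\rho=1/s\in[0,1/\underline s]$. We have
$$\Delta=\rho\,(g(y)+\lambda-2\beta r),\qquad d=\big(g(y-\Delta)+\Lambda(v),\,r+\Delta\big),\qquad\varphi=\langle(\Delta,\beta r),d\rangle .$$
If $d=0$, then (6) gives $v=\tilde v$, and (4) gives $v\in V^*$. So one iteration is jointly continuous in $(v,\rho)$ for $v\notin V^*$. It is also jointly continuous when $v\in V^*$, because no iteration increases the distance to such a point.

The functions $\rho\mapsto\operatorname{dist}(v^k(1/\rho),V^*)$ are therefore continuous on a compact interval. They are nonincreasing in $k$. They tend to zero for $\rho>0$ by Theorem 4.3, and for $\rho=0$ by the first part of the proof. By Dini's theorem they tend to zero uniformly. Finally, Lemma 4.1 gives $\|v^k(s)-v^\infty(s)\|\le2\operatorname{dist}(v^k(s),V^*)$. ∎

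## 5 Examples

The first three examples complete the proof of Theorem 4.3. In all examples $A=I$. Complex spaces are regarded as real Euclidean spaces.

**Example 5.1 (necessity for convex programs)** Suppose $\sum1/s_k<\infty$. Let $X=Y=\mathbf R$, $g=0$ and $v^0=(0,1)$. Define
$$\alpha_k=\frac{\gamma_ks_k}{1+s_k^2},\qquad y^{k+1}=y^k-\alpha_k\lambda^k,\qquad\lambda^{k+1}=\Big(1-\frac{\alpha_k}{s_k}\Big)\lambda^k .$$
Since $\alpha_k/s_k<1$ and $\sum\alpha_k<\infty$, both sequences decrease strictly to finite limits $y^\infty$ and $\lambda^\infty>0$.

Let $f$ interpolate the points $(y^k,\lambda^k)$ linearly, and extend it continuously with slope $1$ outside $[y^\infty,y^0]$. Its other slopes are the numbers $1/s_k$. So $f$ is increasing and $1$-Lipschitz, and it is the derivative of a convex function $\theta_1$ with minimizer $y^\infty-\lambda^\infty$.

At $(y^k,\lambda^k)$ we have $r=0$, $d=(\lambda^k,\lambda^k/s_k)$ and $\varphi=(\lambda^k)^2/s_k$. Hence Algorithm 3.1 produces exactly this sequence, and its limit is not optimal. In particular, the convergence statement of Ref. [1] requires a growth condition on $s_k$.

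**Example 5.2 (lower bound for convex programs)** Let $s$ and $\gamma$ be constant, and let $\theta_1=\theta_2=0$. For small $\omega>0$, put
$$b=(-\sin\omega,\cos\omega,0)^T,\qquad X=\{x\in\mathbf C^3\mid b^Tx=0\},\qquad Y=\mathbf Ce_1 .$$
Then $V^*=\{0\}$ and
$$E(v)=\|P_{X^\perp}y\|^2+\|P_{Y^\perp}y\|^2+\beta^{-2}\|P_X\lambda\|^2+\|P_Y\lambda\|^2\ge c\,\omega^2\|v\|^2. \tag{17}$$

Solving (4) for $\tilde v$ gives $\tilde v=Sd$, and Step 4 gives $v-\tilde v=Wd$, where
$$Sd=\frac{(e_1b^Td_\lambda,\,-b\,e_1^Td_y)}{\sin\omega},\qquad W=\begin{bmatrix}sI&I\\I&\beta^{-1}I\end{bmatrix}^{-1}.$$
The matrix $S$ is skew, with nonzero eigenvalues $\pm i/\sin\omega$. Since $s\ge\beta/\theta$, the matrix $W$ is positive definite and $\|W\|\le C$. Thus $d=(S+W)^{-1}v$.

Both matrices preserve the subspace $\{y_3=\lambda_3=0\}$ and its orthogonal complement. On the subspace, for small $\omega$, the Bauer–Fike theorem and continuity of eigenvalues give an eigenvalue of $S+W$ within distance $C$ of $i/\sin\omega$. So $(S+W)^{-1}$ has a unit eigenvector $v_1$ there, whose eigenvalue satisfies
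$$|\mu_1|\le C\omega,\qquad |\operatorname{Re}\mu_1|\le C\omega^2 .$$
On the complement $S=0$, and there is a unit eigenvector $v_2$ with real eigenvalue $\mu_2\ge s$.

At $v^0=v_1+tv_2$, $t\ge0$, the step length is
$$\alpha(t)=\gamma\,\frac{\operatorname{Re}\mu_1+t^2\mu_2}{|\mu_1|^2+t^2\mu_2^2}.$$
The number $\bar\alpha=2(\mu_2-\operatorname{Re}\mu_1)/(\mu_2^2-|\mu_1|^2)$ satisfies $|1-\bar\alpha\mu_1|=|1-\bar\alpha\mu_2|$. For small $\omega$, uniformly in $s$, we have $\gamma/\mu_2<\bar\alpha\le3/s$.

If $\alpha(0)\le\bar\alpha$, take $t=0$. Otherwise take $t$ with $\alpha(t)=\bar\alpha$, which exists because $\alpha(t)\to\gamma/\mu_2$ as $t\to\infty$. In both cases the ratio of the norms of the two components is preserved. Hence $\alpha_k=\alpha(t)\le3/s$ for all $k$, and
$$\|v^k\|^2=|1-\alpha(t)\mu_1|^{2k}R^2\ge(1-C\omega^2/s)^kR^2 .$$
Choose $\omega^2=c/(1+N/s)$ with $c$ small. By (17), $E(v^k)\ge cR^2/(1+N/s)$ for all $k\le N$.

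**Example 5.3 (variational inequalities)** Let $Y=\mathbf C$, $f=0$ and $g(y)=i\omega y$, with $0<\omega\le\min\{1,L\}$. Take $v^0=(1,0)$. Then $V^*=\{0\}$, $R=1$ and $\|v^k\|\le1$. Moreover,
$$\tilde\lambda=0,\qquad\Delta=(i\omega y-\lambda)/s,\qquad d_y=i\omega\tilde y .$$
Hence $|d_y|\le3\omega$ and $\langle y,d_y\rangle=\langle\Delta,d_y\rangle$. By (7),
$$|y^k|^2-|y^{k+1}|^2\le2\alpha_k|\Delta^k|\,|d_y^k|\le C\omega\,s_k^{-1}\|v^{k+1}-v^k\| .$$
By (8) and the Cauchy–Schwarz inequality,
$$1-|y^k|^2\le C\omega\Big(\sum_{j<k}s_j^{-2}\Big)^{1/2}.$$

Choose $\omega^2=c/(1+\sum_{j<N}s_j^{-2})$ with $c$ small. For $k\le N$ we get $|y^k|^2\ge1/2$, and so
$$E(v^k)=\beta^{-2}|\lambda^k|^2+|i\omega y^k+\lambda^k|^2\ge c\,\omega^2 .$$
This matches (10). If $\sum s_j^{-2}<\infty$, we may take $N=\infty$, and the iterates stay away from $V^*$.

**Example 5.4 (the hypotheses of Theorem 4.5)** In each of the following cases, uniform convergence fails on an open set of starting points. In (a) and (b) it suffices to show that the limit method fails, by the continuity in $1/s$ established in the proof of Theorem 4.5.

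(a) *Dimension one.* Let $X=Y=\mathbf R$, $\beta=1$, $\theta_1=x^2/2$ and $g=0$, so that $V^*=\{0\}$. Then $D=\frac12(y+\lambda,\lambda-y)$. If $0<\lambda<y$, then $\alpha<(y-\lambda)^2/y^2$, and the next iterate of (5) satisfies
$$\lambda^+>\lambda,\qquad y^+-\lambda^+=y-\lambda-\alpha y>0 .$$
So every orbit that starts in this cone has $y^k>\lambda^k\ge\lambda^0>0$.

(b) *A mapping that is not a gradient.* For the problem of Example 5.3, the limit method gives $y^{k+1}=(1-i\alpha_k\omega)y^k$. Thus $|y^k|\ge|y^0|$.

(c) *A constrained inexact block.* Let $X=\mathbf R^m$, $Y=\{0\}$, $\theta_1=\|x\|^2/2$ and $g=0$, so that $V^*=\{0\}$. As $s\to\infty$, one iteration tends to $(y,\lambda)\mapsto((1-\gamma)y,\lambda)$, locally uniformly for $y\ne0$. If $y^0\ne0$ and no $\gamma_k$ equals $1$, then $\lambda^k(s)\to\lambda^0$ for each $k$.

**Tab. 1** The effect of a large proximal parameter

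| | Convex programs | Variational inequalities |
|---|---|---|
| Convergence on the whole class | iff $\sum1/s_k=\infty$ | iff $\sum1/s_k^2=\infty$ |
| Worst-case iterations until $E\le\varepsilon^2$ (constant $s,\gamma$; small $\varepsilon/R$) | $\Theta(sR^2/\varepsilon^2)$ | $\Theta(s^2R^2/\varepsilon^2)$ |
| Almost every start ($Y=\mathbf R^m$, $m\ge2$, rule (R)) | iteration count almost surely bounded in $s$ | may be unbounded in $s$ |

## 6 Conclusions

In the worst case, a large constant proximal parameter $s$ slows the partial inexact proximal point method by a factor $s$ on convex programs and $s^2$ on variational inequalities. Under the hypotheses of Theorem 4.5, an unbounded slowdown occurs only on a null set of starting points and relaxation sequences. There the exact subproblem and the optimal correction suffice for convergence, even when the inexact subproblem is skipped.

Theorem 4.5 is qualitative. Its iteration bound depends on the problem, the starting point, the relaxation factors and the accuracy, and we do not claim that the limit method is fast. We have not settled whether a fixed relaxation factor suffices when $J$ is nonsmooth, or whether almost sure convergence holds for every prescribed sequence with $\sum1/s_k<\infty$.
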